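\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\zed}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathit{val}}
\newcommand{\obl}{\mathit{obl}}
\newcommand{\Win}{\mathsf{Win}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\sink}{\mathsf{sink}}
\newcommand{\para}[1]{\smallskip\noindent{\em #1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{{\bf Planning with Expected Finite Horizon\\ in Markov Decision Processes and Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In planning with expected finite horizon, a plan collects weights until a random
stopping time of which only the expectation~$T$ is known, and the plan is evaluated in
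the worst case. Chatterjee and Doyen proved that in graphs a stationary plan is optimal
and can be found in polynomial time. They later showed that in Markov decision processes
(MDPs), with a stopping time independent of the run, infinite memory is needed and the
problem is Positivity-hard.

We show that both results for graphs hold in all finite MDPs if the adversary may base
the decision to stop on the run so far. Against this adaptive adversary, a pure
stationary plan is optimal and can be computed in polynomial time, whereas optimal
planning for a fixed horizon given in binary is EXPTIME-complete. Stationary plans remain
optimal against this adversary in all finite stochastic games, with randomization in the
concurrent case. For turn-based games with binary weights the threshold problem is
NP-complete. Finally, we consider deterministic turn-based games with pure plans and a
stopping time independent of the play. For integer~$T$, the threshold problem is
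PSPACE-complete when $T$ is in binary, and polynomial-time equivalent to mean-payoff
games when $T$ is in unary.
\end{abstract}

\section{Introduction}

\noindent{\em Finite-horizon planning.}
The goal of finite-horizon planning is to maximize the total weight collected in $T$
steps of a finite-state system. The system can be a graph, a Markov decision process
(MDP), or a game against an opponent. Backward induction solves all these cases, but it
takes $T$ rounds, and the resulting plan depends on the remaining time. When $T$ is
given in binary, an exponential cost is unavoidable: in MDPs, deciding whether a given
first action is optimal is EXPTIME-complete~\cite{BKNPS19}.

\para{Expected finite horizon.}
Chatterjee and Doyen~\cite{CD19} replaced the fixed horizon by a random one with
expectation~$T$, whose distribution is picked by an adversary. In graphs this simplifies
the optimal plans: a stationary plan is optimal, and it can be computed in polynomial
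time. Their proof removes and repeats cycles of a path, and so it depends on a plan
inducing a single path. For stochastic models they found a different
situation~\cite{CD24}. The exact problem is Positivity-hard already for Markov chains.
In MDPs infinite memory is required, and their approximation algorithm uses exponential
space. This raises the question of whether the simplification is specific to graphs.

\para{Adaptive vs.\ oblivious adversary.}
When a plan induces many paths, one has to say what the adversary sees. An
{\em oblivious} adversary, as in~\cite{CD24}, draws the stopping time independently of
the run. An {\em adaptive} adversary watches the run and may use any stopping rule with
expectation~$T$. The two coincide for a path in a graph, so both extend the model
of~\cite{CD19}. The adaptive adversary corresponds to the usual notion of stopping time
in probability theory. It is appropriate when the cause of termination can depend on the
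state, as for a robot with known mean lifetime that may break down more easily on some
terrain. A guarantee against the adaptive adversary also holds against the oblivious one.

\para{Results.}
Our main results are for the adaptive adversary.
\begin{itemize}
\item Stationary plans are optimal in all finite stochastic games. They can be chosen
pure in turn-based games, and thus in MDPs (Theorem~\ref{thm:plans}).
\item In MDPs, the optimal value and an optimal plan can be computed in polynomial time
(Theorem~\ref{thm:mdp}). The algorithm outputs at most $|V|$ stationary plans, among
which there is an optimal one for every initial vertex and every $T>1$.
\item In turn-based games with binary weights, the threshold problem is NP-complete.
Hardness holds for deterministic games and unary~$T$ (Theorem~\ref{thm:np}).
\end{itemize}
We also solve the oblivious case for deterministic turn-based games with pure plans,
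where the payoff of a play is its value in the sense of~\cite{CD19}.
\begin{itemize}
\item For integer $T$, the threshold problem is PSPACE-complete if $T$ is in binary, and
polynomial-time equivalent to mean-payoff games if $T$ is in unary
(Theorem~\ref{thm:obl}).
\end{itemize}
Table~\ref{tab:results} compares these results with the known ones.

\begin{table}[t]
\centering
\begin{tabular}{l|c|cc}
 & Fixed horizon & Adaptive adversary & Oblivious adversary\\
\hline
Graphs (pure plans) & PTIME & PTIME \cite{CD19} & PTIME \cite{CD19}\\
MDPs & EXPTIME-c.\ \cite{BKNPS19} & {\bf PTIME} & Positivity-hard \cite{CD24}\\
Game graphs (pure plans) & PSPACE-c.\ (Remark~\ref{rem:fixed}) & {\bf NP-c.} & {\bf PSPACE-c.}\\
Turn-based stochastic games & EXPTIME-c.\ \cite{BKNPS19} & {\bf NP-c.} & Positivity-hard \cite{CD24}
\end{tabular}
\caption{Complexity with all numbers in binary (c.\ stands for complete). The bold entries
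are proved here. The EXPTIME entries concern optimality of a first action, and the others
concern the threshold problem.}\label{tab:results}
\end{table}

\para{Techniques and related work.}
We remove the constraint on the expected time by charging a price $M$ per step. This
Lagrangian method goes back to Kennedy~\cite{Ken82} for optimal stopping (see
also~\cite{BY17}), and $M$ is the slope in the geometric interpretation of~\cite{CD19}.
MDPs in which one decision maker both controls and stops, under such a constraint, were
studied in~\cite{HKY00}. For a fixed price we get a controller-and-stopper
game~\cite{MS96}. We solve it by the monotone iteration that Auger, Coucheney, and
Strozecki~\cite{ACS14} use for almost acyclic stochastic games, adapted to runs that need
not terminate.

The main difficulty is to optimize the price, because the objective is in general neither
concave nor continuous in~$M$. In MDPs we show that the optimum is one of $|V|$ prices,
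which are defined in the manner of Gittins indices~\cite{Git79}. In games the objective
can have exponentially many local maxima, obtained by the familiar iteration of the tent
map (see e.g.~\cite{Tel16}), and they can encode satisfiability. In the oblivious case the
slope changes during a play. We show that it never needs to change twice at the same
vertex, which gives the polynomial space bound.

\section{Preliminaries}

\noindent{\em Games, MDPs, and graphs.}
A {\em stochastic game} $G$ has a finite set $V$ of vertices, an initial vertex $v_0$,
and for each vertex $v$ finite nonempty sets $A(v)$ and $B(v)$ of actions of the
{\em planner} and the {\em opponent}. At vertex $v_t$ the players simultaneously choose
actions $a$ and $b$, a weight $w(v_t,a,b)\in\zed$ is collected, and $v_{t+1}$ is drawn
from a rational distribution $p(v_t,a,b)$ on~$V$. Let $W$ be the largest absolute weight.

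The game is {\em turn-based} if at each vertex one of the players has a single action.
It is an {\em MDP} if the opponent has a single action everywhere, and then we omit~$b$.
A {\em game graph} is a turn-based game with deterministic transitions, in which we speak
of edges and of the owner of a vertex. A {\em graph} is a game graph that is also an MDP.
Numbers are given in binary unless stated otherwise.

\para{Plans and utilities.}
A {\em plan} $\sigma$ maps each history of vertices and actions to a distribution over
the planner's actions. It is {\em pure} if it does not randomize, and {\em stationary} if
it depends only on the current vertex. The {\em utility} $u_t$ is the sum of the first
$t$ weights.

\para{Adaptive adversary.}
A {\em policy} $\pi$ of the adversary uses the history and a private random seed to
choose the opponent's actions, and to decide after each step whether to stop. Let
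$\tau\ge1$ be the number of steps played. For $T\geq 1$ define
$$\val(\sigma,T)=\inf\{\E^{\sigma,\pi}[u_\tau]\mid \E^{\sigma,\pi}[\tau]=T\},
\qquad \val(G,T)=\sup_\sigma \val(\sigma,T).$$
The case $T=1$ is a one-step game, so we consider horizons $T>1$. In~\cite{CD19} the
steps are numbered from~$0$, so a horizon $T$ there is a horizon $T+1$ here.

\para{Oblivious adversary.}
For an infinite path $\rho$ of a game graph, let $\val(\rho,T)$ be the infimum of
$\sum_t\delta(t)\,u_t$ over the distributions $\delta$ on $\{1,2,\dots\}$ with mean~$T$.
For a pure plan $\sigma$, let $\obl(\sigma,T)$ be the infimum of $\val(\rho,T)$ over the
plays $\rho$ consistent with~$\sigma$.

\para{Known results.}
We use the following facts.
\begin{itemize}
\item[(F1)] In an MDP, the vertices from which some plan reaches a given set almost
surely can be computed in polynomial time, and one pure stationary plan does so from all
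of them~\cite{BK08}.
\item[(F2)] In an MDP with a terminal state, call a pure stationary plan {\em proper} if
it terminates almost surely from every vertex. Suppose that a proper plan exists, and
that every other pure stationary plan that is not proper has expected total weight
$-\infty$ from some vertex. Then the optimal expected total weight is the unique real
solution of the Bellman equation, and a proper plan attains it~\cite{BT91}. It can be
computed in polynomial time by linear programming.
\item[(F3)] The {\em energy problem} asks, given a game graph and a credit $c$, whether
the planner can ensure $c+u_t\ge0$ for all $t\ge0$. It is polynomial-time equivalent to
mean-payoff games, and lies in $\mathrm{NP}\cap\mathrm{coNP}$~\cite{BFLMS08}.
\item[(F4)] Deciding whether a player can force the play of a game graph to be in a
target set after exactly $H$ steps, with $H$ in binary, is PSPACE-hard~\cite{ABT24}.
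\end{itemize}

\section{Expected Finite-horizon: Adaptive Adversary}

We state the three results of this section, and then prove them in order.

\begin{theorem}\label{thm:plans}
For every stochastic game $G$ and every $T>1$, there is a stationary plan $\sigma$ with
$\val(\sigma,T)=\val(G,T)$. If $G$ is turn-based, then $\sigma$ can be chosen pure.
\end{theorem}

\begin{theorem}\label{thm:mdp}
Given an MDP $G$, one can compute in polynomial time a number $k\le|V|$, pure stationary
plans $\sigma_1,\dots,\sigma_k$, rationals $\nu_1,\dots,\nu_k$, and vectors
$y_1,\dots,y_k\in(\rat\cup\{-\infty\})^V$ such that, for every initial vertex $v_0$ and
every $T>1$,
$$\val(G,T)=\max_{1\le i\le k}\ \nu_i\cdot T+y_i(v_0),$$
and $\sigma_i$ is optimal whenever $i$ attains the maximum.
\end{theorem}

\begin{theorem}\label{thm:np}
Given a turn-based stochastic game $G$ and rationals $T>1$ and $\theta$, deciding whether
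$\val(G,T)\ge\theta$ is NP-complete. Hardness holds for game graphs with binary weights
whose only cycle is a self-loop, and with an integer $T$ in unary.
\end{theorem}

\begin{example}
Let $v_0$ have two actions. {\em Waiting} has weight $0$ and stays in $v_0$.
{\em Investing} has weight $-1$, moves with probability $\frac12$ to a vertex with a
self-loop of weight~$1$, and otherwise stays in $v_0$. For a fixed horizon $T\ge4$, an
optimal plan invests at first, but waits in the last two steps. For expected horizon
$T$, the value is $\max(0,T-4)$. It is obtained by always waiting or always investing.
\end{example}

\subsection{Theorem~\ref{thm:plans}: Plan Complexity}

\subsubsection{A price for time}

For a given plan, the constraint on the adversary can be replaced by a price per step.

\begin{lemma}\label{lem:price}
For every plan $\sigma$ and $T>1$, there is $M\in[-W,W]$ such that
$\E^{\sigma,\pi}[u_\tau-M\tau]\ge \val(\sigma,T)-MT$ for all policies $\pi$ with
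$\E^{\sigma,\pi}[\tau]<\infty$.
\end{lemma}

\begin{proof}
Let $f(s)=\val(\sigma,s)$ for $s\ge1$. We have $|f(s)|\le Ws$. The function $f$ is convex,
since the adversary can use its seed to choose between two policies. As $T$ is an interior
point, there is $M$ with $f(s)\ge f(T)+M(s-T)$ for all $s\ge1$. Taking
$s=\E^{\sigma,\pi}[\tau]$ gives the required inequality. Letting $s\to\infty$ gives
$M\le W$. Finally, $u_\tau\ge u_1-W(\tau-1)$ implies $f(T)\ge f(1)-W(T-1)$, so taking $s=1$
gives $M\ge-W$.
\end{proof}

\subsubsection{The game with a fixed price}

We use vectors over $\real\cup\{-\infty\}$, with the convention $0\cdot(-\infty)=0$.
Comparisons and minima of vectors are componentwise. For a vector $x$ and a distribution
$\alpha$ on $A(v)$, let
$$Q_x(v,\alpha,b)=\sum_{a}\alpha(a)\Big(w(v,a,b)+\sum_{v'}p(v,a,b)(v')\,x(v')\Big),
\qquad \Phi(x)(v)=\max_\alpha\min_b Q_x(v,\alpha,b).$$
The maximum exists because $Q_x$ is upper semicontinuous in $\alpha$. A stationary plan is
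{\em greedy} for $x$ if it chooses a maximizing $\alpha$ at each vertex. In a turn-based
game there is a pure greedy plan.

The operator $\Phi$ is monotone, and it is continuous on real vectors. It also commutes
with limits of nonincreasing sequences $x^k\downarrow x$. To see this, let
$c=\lim_k\Phi(x^k)(v)$, let $\alpha_k$ be a maximizer for $x^k$ at $v$, and let $\alpha$ be
a limit point of the $\alpha_k$. For $j\le k$ and all $b$ we have
$Q_{x^j}(v,\alpha_k,b)\ge c$. Letting first $k$ and then $j$ tend to infinity gives
$Q_x(v,\alpha,b)\ge c$. Hence $\Phi(x)(v)\ge c$, and the converse follows from
monotonicity.

For $M\in\real$ define
$$y^1=\Phi(0)-M,\qquad y^{k+1}=\Phi(\min(y^k,0))-M.$$
This is value iteration for the game with weights $w-M$, where the minimum with $0$ is
the adversary's option to stop. The sequence is nonincreasing. Let $y_M$ be its limit, and
let $x_M=\min(y_M,0)$. We call a vector $x$ an {\em $M$-potential} if $x\le0$ and
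$x\le\Phi(x)-M$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{itemize}
\item[(a)] $y_M=\Phi(x_M)-M$, and $x_M$ is the greatest $M$-potential.
\item[(b)] For each $v$, the function $M\mapsto y_M(v)$ is nonincreasing and upper
semicontinuous.
\item[(c)] $y_{-W}\ge0$, and $y_M\le W-M$ for all $M$.
\end{itemize}
\end{lemma}

\begin{proof}
The equation in (a) follows by passing to the limit, and it implies that $x_M$ is an
$M$-potential. By induction, every $M$-potential $x$ satisfies $x\le y^k$ for all $k$,
hence $x\le x_M$. Item (b) holds because each $y^k$ is continuous and nonincreasing
in~$M$. For (c), the zero vector is a $(-W)$-potential, and $y_M\le y^1$.
\end{proof}

\subsubsection{Stationary plans are sufficient}

Define $J(M)=MT+y_M(v_0)$.

\begin{lemma}\label{lem:formula}
We have $\val(G,T)=\max_{M\in\real}J(M)$. If $M$ attains the maximum, then every plan
that is greedy for $x_M$ is optimal.
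\end{lemma}

\begin{proof}
We first bound the value of an arbitrary plan from above. Fix $M$. We claim that from every
vertex $v$ and against every plan, there is a policy with $\tau\le k$ and
$\E[u_\tau-M\tau]\le y^k(v)$. The proof is by induction on $k$. Let $x=0$ if $k=1$, and
$x=\min(y^{k-1},0)$ otherwise. If the plan starts with the distribution $\alpha$, the
adversary plays an action $b$ with $Q_x(v,\alpha,b)\le\Phi(x)(v)$. At the next vertex $v'$
it stops if $x(v')=0$. Otherwise it applies the induction hypothesis to the residual plan.
The resulting expectation is at most $Q_x(v,\alpha,b)-M\le y^k(v)$.

Given a plan $\sigma$, take $M\in[-W,W]$ from Lemma~\ref{lem:price}. The claim gives
$\val(\sigma,T)-MT\le y^k(v_0)$ for all $k$, and thus $\val(\sigma,T)\le J(M)$.

Conversely, let $M\in\real$ be such that $J(M)$ is finite, and let $\sigma$ be greedy
for~$x_M$. For all $v$ and $b$,
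\begin{equation}\label{eq:greedy}
Q_{x_M}(v,\sigma(v),b)-M\ \ge\ y_M(v)\ \ge\ x_M(v).
\end{equation}
In particular, if $y_M$ is finite at a vertex, then it is finite at all vertices reachable
from it under~$\sigma$. Fix a policy with $\E[\tau]=T$, and let $Z_0=y_M(v_0)$ and
$Z_t=u_t-Mt+x_M(v_t)$ for $t\ge1$. By~(\ref{eq:greedy}), $Z$ is a submartingale for the
filtration generated by the seed and the history, and its increments are bounded. Since
$x_M\le0$, the optional stopping theorem gives
$$\E[u_\tau]-MT\ \ge\ \E[Z_\tau]\ \ge\ y_M(v_0).$$
Hence $\val(\sigma,T)\ge J(M)$.

Altogether $\sup_{M\in\real}J(M)\le\val(G,T)\le\sup_{|M|\le W}J(M)$. The last supremum is
attained by Lemma~\ref{lem:basic}(b), and the result follows.
\end{proof}

\noindent Greedy plans are stationary, so Theorem~\ref{thm:plans} follows from
Lemma~\ref{lem:formula}.

\subsection{Theorem~\ref{thm:mdp}: Algorithm and Complexity Analysis}

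By Lemma~\ref{lem:basic}, each vertex $v$ has a well-defined {\em index}
$$\nu(v)=\max\{M\mid y_M(v)\ge0\}\in[-W,W].$$
It is the largest price at which the adversary is willing to stop at $v$. Let
$$C_M=\{v\mid y_M(v)<0\}=\{v\mid\nu(v)<M\}$$
be the set of vertices where the adversary prefers to continue. For MDPs, we show how to
compute $y_M$, then that the optimal price is an index, and finally how to compute the
indices.

\subsubsection{Algorithm for a fixed price}

Let $G$ be an MDP. We first show that the planner cannot afford to stay in $C_M$.

\begin{lemma}\label{lem:trap}
Let $\sigma$ be a pure stationary plan, and let $R\subseteq C_M$ be a recurrent class of the
Markov chain induced by~$\sigma$. There is no function $h\colon R\to\real$ such that
$$h(v)\le w(v,\sigma(v))-M+\sum_{v'\in R}p(v,\sigma(v))(v')\,h(v')\qquad\text{for all }v\in R.$$
In particular, the long-run average weight in $R$ is smaller than $M$.
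\end{lemma}

\begin{proof}
Given such a function $h$, let $x=h-\max h$ on $R$, and $x=-\infty$ elsewhere. Then $x$ is
an $M$-potential, so $x\le x_M$. But $x$ vanishes at some vertex of $R$, where $x_M$ is
negative, a contradiction. If the average weight $g$ in $R$ were at least $M$, then a
solution of the Poisson equation $h=w-g+Ph$ of the irreducible chain on $R$, with transition
matrix $P$, would be such a function.
\end{proof}

For $C\subseteq V$, let $\tau_C=\min\{t\ge1\mid v_t\notin C\}$. A plan {\em leaves $C$
from~$v$} if $\tau_C$ is almost surely finite when the run starts in $v$. For a stationary
plan, $\tau_C$ then has finite expectation. Define
\begin{equation}\label{eq:z}
z_{C,M}(v)=\max\big\{\E^\sigma_v[u_{\tau_C}]-M\cdot\E^\sigma_v[\tau_C]\ \big|\
\sigma\text{ is pure, stationary, and leaves $C$ from }v\big\},
\end{equation}
where $\max\emptyset=-\infty$. For a vector $z$, let $z|_C$ be equal to $z$ on $C$, and to
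$0$ outside $C$.

\begin{lemma}\label{lem:exit}
Let $C\subseteq C_M$ and $z=z_{C,M}$.
\begin{itemize}
\item[(a)] We have $z=\Phi(z|_C)-M$. For rational $M$, the vector $z$ is computable in
polynomial time.
\item[(b)] We have $y_M\le z$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $U$ be the set of vertices of $C$ from which some plan leaves $C$. It is computable
by (F1). Call an action {\em safe} if all its successors lie in $U\cup(V\setminus C)$. A
plan that leaves $C$ uses only safe actions before $\tau_C$, and the vertices of
$C\setminus U$ have no safe action. So on $C\setminus U$ both sides of the equation are
$-\infty$.

Consider the MDP on $U$ with the safe actions and the weights $w-M$, which terminates when
it leaves~$C$. It has a proper plan by (F1). A pure stationary plan that is not proper has a
recurrent class inside $U$, from which its expected total weight is $-\infty$ by
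Lemma~\ref{lem:trap}. Thus (F2) gives the equation on $U$, and computes $z$ there.

Finally, a vertex $v\notin C$ is not revisited before $\tau_C$. Its action can therefore be
chosen independently of the optimal plan on $U$, which gives the equation at $v$ and the
value $z(v)$.

(b) Let $\sigma$ be pure and greedy for $x_M$. Since $C\subseteq C_M$, we have
$x_M\le y_M|_C$, and hence for all $v$
\begin{equation}\label{eq:step}
y_M(v)\le w(v,\sigma(v))-M+\sum_{v'\in C}p(v,\sigma(v))(v')\,y_M(v').
\end{equation}
Let $y_M(v)$ be finite. Then $y_M$ is finite at all vertices reachable from $v$
under~$\sigma$. By~(\ref{eq:step}) and Lemma~\ref{lem:trap} with $h=y_M$, no reachable
recurrent class is contained in $C$. So $\sigma$ leaves $C$ from $v$.
Applying~(\ref{eq:step}) $k$ times gives
$$y_M(v)\le\E^\sigma_v\big[u_{\min(\tau_C,k)}-M\min(\tau_C,k)+y_M(v_k)\cdot 1_{\tau_C>k}\big].$$
By dominated convergence, the right-hand side tends to
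$\E^\sigma_v[u_{\tau_C}-M\tau_C]\le z(v)$.
\end{proof}

The set $C_M$ is not known in advance. The following procedure approaches it from below.

\begin{center}
\fbox{\begin{minipage}{0.75\linewidth}
{\bf Algorithm 1:} $\Solve(M)$
\begin{enumerate}
\item $C\gets\emptyset$.
\item $z\gets z_{C,M}$ and $C'\gets\{v\mid z(v)<0\}$.
\item If $C'=C$, return $z$. Otherwise set $C\gets C'$ and go to step 2.
\end{enumerate}
\end{minipage}}
\end{center}

\begin{lemma}[Correctness of $\Solve$]\label{lem:solve}
For all $M\in\real$, the procedure $\Solve(M)$ stops after at most $|V|+1$ rounds, with
$C=C_M$ and $z=y_M$. Hence $y_M=z_{C_M,M}$, and $y_M$ is computable in polynomial time for
rational $M$.
\end{lemma}

\begin{proof}
We show that $C\subseteq C'\subseteq C_M$ after each execution of step~2. The second
inclusion follows inductively from Lemma~\ref{lem:exit}(b). The first one is trivial in the
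first round. To carry it to the next round, it suffices to show that $z_{C',M}\le z$.

Since $C\subseteq C'$ and $z$ is negative on $C'$, we have $z|_{C'}\le z|_C$. By
Lemma~\ref{lem:exit}(a), it follows that $z\ge\Phi(z|_{C'})-M$. Let $\sigma$ be a pure
stationary plan that leaves $C'$ from $v$. It also leaves $C$ from $v$, and from every
vertex that it can visit before $\tau_{C'}$. So $z$ is finite at all these vertices.
Iterating the inequality along $\sigma$ and passing to the limit, as in
Lemma~\ref{lem:exit}(b), gives $z(v)\ge\E^\sigma_v[u_{\tau_{C'}}-M\tau_{C'}]$. Hence
$z_{C',M}\le z$.

The set $C$ therefore grows in every round but the last. In the last round
$z|_C=\min(z,0)$, so $z|_C$ is an $M$-potential by Lemma~\ref{lem:exit}(a). Thus
$z=\Phi(z|_C)-M\le\Phi(x_M)-M=y_M$. With Lemma~\ref{lem:exit}(b) we get $z=y_M$, and then
$C=C_M$.
\end{proof}

\subsubsection{Indices are sufficient}

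Between two consecutive indices the adversary's stopping rule does not change. Only the
planner's choice varies, and this makes $J$ convex on that interval.

\begin{lemma}\label{lem:index}
In an MDP, for every $v_0$ and every $T>1$, the maximum of $J$ is attained at an index.
\end{lemma}

\begin{proof}
Let $\nu_1<\dots<\nu_k$ be the distinct indices. We use $y_M=z_{C_M,M}$ from
Lemma~\ref{lem:solve}. For $M\le\nu_1$ we have $C_M=\emptyset$ and
$J(M)=M(T-1)+\Phi(0)(v_0)$, which is increasing in $M$. For $M>\nu_k$ we have $C_M=V$ and
$J(M)=-\infty$.

For $M\in(\nu_i,\nu_{i+1}]$, the set $C_M$ is a fixed set $C$, and $J$ agrees with
$\hat J(M)=MT+z_{C,M}(v_0)$. By~(\ref{eq:z}), the function $\hat J$ on $\real$ is either
identically $-\infty$, or a maximum of finitely many affine functions. Hence on this
interval
$$J(M)\le\max\big(\hat J(\nu_i),\hat J(\nu_{i+1})\big).$$
We have $\hat J(\nu_{i+1})=J(\nu_{i+1})$. Moreover
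$\hat J(\nu_i)=\lim_{M\downarrow\nu_i}J(M)\le J(\nu_i)$, because $y_M(v_0)$ is nonincreasing
in~$M$.
\end{proof}

\subsubsection{Complexity analysis}

It remains to compute the indices. We bound their size using a linear description of $y_M$,
which holds in all turn-based games. Let $\sigma$ be a pure stationary plan, and let $R$ be
the set of vertices reachable from $v$ under $\sigma$, including $v$. Let
$\mathcal P(\sigma,v)$ be the polyhedron of all $(M,x,y)\in\real\times\real^R\times\real^R$
such that
$$x\le0,\qquad x\le y,\qquad y(r)\le Q_x(r,\sigma(r),b)-M\quad\text{for all }r\in R,\ b\in B(r).$$

\begin{lemma}\label{lem:lp}
In a turn-based game, for all $M,c\in\real$, we have $y_M(v)\ge c$ if and only if there are a
pure stationary plan $\sigma$ and a point $(M,x,y)\in\mathcal P(\sigma,v)$ with $y(v)\ge c$.
\end{lemma}

\begin{proof}
If $y_M(v)\ge c$, take $\sigma$ pure and greedy for $x_M$. By~(\ref{eq:greedy}), the
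restrictions of $x_M$ and $y_M$ to $R$ are finite and give the required point. Conversely,
given such a point, extend $x$ by $-\infty$ outside $R$. This gives an $M$-potential, so
$c\le y(v)\le\Phi(x)(v)-M\le\Phi(x_M)(v)-M=y_M(v)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
By Lemma~\ref{lem:lp}, for a suitable $\sigma$ the index $\nu(v)$ is the maximum of $M$ over
the points of $\mathcal P(\sigma,v)$ with $y(v)\ge0$. This linear program has polynomial
size. So $\nu(v)$ is a rational with denominator at most $2^\ell$, where $\ell$ is a fixed
polynomial in the size of $G$~\cite{Sch86}.

We have $M\le\nu(v)$ if and only if $y_M(v)\ge0$, and $\Solve$ decides this. A binary search
in $[-W,W]$ with polynomially many calls to $\Solve$ locates $\nu(v)$ in an interval of
length less than $2^{-2\ell}$. This interval contains only one rational with denominator at
most $2^\ell$, and continued fractions find it in polynomial time~\cite{Sch86}.

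For each distinct index $\nu_i$, compute $y_i=y_{\nu_i}$ by $\Solve$, and a pure plan
$\sigma_i$ that is greedy for $\min(y_i,0)$. None of these depends on $v_0$ or $T$. The
theorem follows from Lemmas~\ref{lem:formula} and~\ref{lem:index}.
\end{proof}

\subsection{Theorem~\ref{thm:np}: Turn-based Games}

By Lemmas~\ref{lem:formula} and~\ref{lem:lp}, we have $\val(G,T)\ge\theta$ if and only if,
for some pure stationary $\sigma$, the polyhedron $\mathcal P(\sigma,v_0)$ has a point with
$MT+y(v_0)\ge\theta$. Guessing $\sigma$ and solving a linear program shows membership in NP.

For hardness, we encode a truth assignment in the price. Let $\varphi$ be a formula in
conjunctive normal form over the variables $1,\dots,r$. Define
$$f_1(M)=M-2^r,\qquad f_{i+1}(M)=|f_i(M)|-2^{r-i}\quad(1\le i<r).$$
Let $g(M)$ be obtained from $\varphi$ by replacing variable $i$ by $f_i(M)$, its negation by
$-f_i(M)$, disjunction by $\max$, and conjunction by $\min$.

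\begin{lemma}\label{lem:fold}
If $\varphi$ is satisfiable, then $g(M)\ge1$ for some $M\in[0,2^{r+1}]$. Otherwise,
$g(M)\le0$ for all $M\in\real$.
\end{lemma}

\begin{proof}
If $g(M)>0$, then setting variable $i$ to true exactly when $f_i(M)>0$ satisfies $\varphi$.
Conversely, let $s_1,\dots,s_r\in\{-1,1\}$ describe a satisfying assignment, with $1$ for
true. Let $\xi_r=s_r$, and $\xi_i=s_i\cdot(\xi_{i+1}+2^{r-i})$ for $i<r$. By downward
induction, $1\le s_i\xi_i\le2^{r-i+1}-1$. So $M=\xi_1+2^r$ lies in $[0,2^{r+1}]$, and
$f_i(M)=\xi_i$ for all $i$. Hence $g(M)\ge1$.
\end{proof}

\begin{lemma}\label{lem:circuit}
One can construct in polynomial time a game graph whose only cycle is a self-loop, and an
integer $T$ in unary, such that $J(M)\le g(M)$ for all $M$, with equality on $[0,2^{r+1}]$.
\end{lemma}

\begin{proof}
We have $f_{i+1}=\max(f_i,-f_i)-2^{r-i}$ and $-f_{i+1}=\min(f_i,-f_i)+2^{r-i}$. So $g$ is
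computed by a sequence of gates $g_1,\dots,g_N$ of polynomial length, where $g_1=M$,
$g_2=-M$, and $g_N=g$. For $j\ge3$, the gate $g_j$ is an integer constant $c_j$ plus the
maximum or the minimum of some earlier gates. Let $K=\sum_j|c_j|$ and $T=N+2$.

The game graph has a vertex $q_j$ for each gate. It belongs to the opponent if the gate is a
minimum, and to the planner otherwise. We add the vertices $v_0$ and $\sink$, and the
following paths, with fresh inner vertices and with weight $0$ where none is specified:
\begin{itemize}
\item an edge of weight $K$ from $v_0$ to $q_N$;
\item for each input $g_i$ of $g_j$, a path of length $j-i$ from $q_j$ to $q_i$, whose first
edge has weight $c_j$;
\item a path of length $1$ from $q_1$ to $\sink$, and a path of length $4$ from $q_2$ to
$\sink$, whose last edges have weight $-K$;
\item a self-loop of weight $2^{r+1}$ on $\sink$.
\end{itemize}
Fix $M$. Define $z(\sink)=0$ and $z(v)=\Phi(z)(v)-M$ for $v\ne\sink$. This is well defined
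because the rest of the graph is acyclic. By induction on $j$, we have
$z(q_j)=g_j(M)-(j+1)M-K$. Thus $z(v_0)=g(M)-MT$.

Since $x_M(\sink)\le0$ and $x_M\le y_M=\Phi(x_M)-M$, backward induction gives
$y_M(v)\le z(v)$ for all $v\ne\sink$. So $J(M)\le g(M)$.

Now let $0\le M\le2^{r+1}$. Then $x_M(\sink)=0$. Moreover $z(v)\le0$ for all $v\ne v_0$, by
the choice of $K$. Backward induction gives $x_M(v)=z(v)$ for all $v\ne v_0$, and so
$y_M(v_0)=z(v_0)$.
\end{proof}

By Lemmas~\ref{lem:formula}, \ref{lem:fold}, and~\ref{lem:circuit}, the value of this game is
at least $1$ if $\varphi$ is satisfiable, and at most $0$ otherwise. This proves
Theorem~\ref{thm:np}.

\section{Expected Finite-horizon: Oblivious Adversary in Game Graphs}

Against an oblivious adversary, the expected stopping time is $T$ along every play, and
different plays may call for different prices.

\begin{theorem}\label{thm:obl}
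Consider the problem of deciding, given a game graph, an integer $T\ge2$, and a rational
$\theta$, whether some pure plan $\sigma$ satisfies $\obl(\sigma,T)\ge\theta$.
\begin{itemize}
\item[(a)] For $T$ in binary, the problem is PSPACE-complete. Hardness holds for weights in
$\{-1,0,1\}$.
\item[(b)] For $T$ in unary, the problem is equivalent to mean-payoff games under
polynomial-time Turing reductions.
\end{itemize}
\end{theorem}

We use the following characterization from~\cite{CD19}, which also follows from the proof of
Lemma~\ref{lem:price}:
\begin{equation}\label{eq:line}
\val(\rho,T)\ge\theta\quad\Longleftrightarrow\quad
\exists M\in\real\ \ \forall t\ge1\colon\ u_t\ge\theta+M(t-T).
\end{equation}

\subsection{Theorem~\ref{thm:obl}: Upper Bounds}

We may assume $\theta=0$, by subtracting $\theta/T$ from all weights and clearing
denominators. Each time $s<T$ then imposes the lower bound $M\ge m_s$ in~(\ref{eq:line}),
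where $m_s=u_s/(s-T)$. The constraints at times $s\ge T$ only become easier when $M$
decreases. So the relevant information about the past is the time, the utility, and the
largest lower bound so far.

\subsubsection{Configurations and records}

A {\em configuration} is a tuple $(t,v,u,m)$ with $1\le t\le T$, $v\in V$, an integer $u$ with
$|u|\le Wt$, and $m\in\rat$. A play from this configuration starts in $v$ at time $t$, with
$u_t=u$. A time $s$ with $t\le s<T$ is a {\em record} of the play if $m_s>m$ and $m_s>m_r$ for
all $t\le r<s$. For $F\subseteq V$, the play is {\em $F$-good} if
\begin{itemize}
\item there is $M\ge m$ such that $u_s\ge M(s-T)$ for all $s\ge t$, and
\item no record occurs at a vertex of $F$.
\end{itemize}
If the first condition holds, then it holds for $M=\max(m,m_t,\dots,m_{T-1})$.

We write $\Win_F(t,v,u,m)$ if the planner has a pure plan from this configuration all of whose
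plays are $F$-good. For $t<T$, we write $\Win_F(t,v,u)$ for $\Win_F(t,v,u,u/(t-T))$. In that
case the starting time $t$ is not a record. By~(\ref{eq:line}), the answer to our problem is
positive if and only if $\Win_\emptyset(1,v,w(e))$ holds for some edge $e$ from $v_0$ to a
vertex $v$ (if the planner owns $v_0$), or for all such edges (otherwise).

\begin{lemma}\label{lem:rec}
Let $(t,v,u,m)$ be a configuration.
\begin{itemize}
\item[(i)] If $t=T$, then $\Win_F(t,v,u,m)$ holds if and only if the planner wins the energy
game from $v$ with weights $w-m$ and credit $u$.
\item[(ii)] If $t<T$ and $u/(t-T)>m$, then it holds if and only if $v\notin F$ and
$\Win_F(t,v,u)$.
\item[(iii)] If $t<T$ and $u/(t-T)\le m$, then it holds if and only if
$\Win_F(t+1,v',u+w(e),m)$ holds for some edge $e$ from $v$ to a vertex $v'$ (if the planner owns
$v$), or for all such edges (otherwise).
\item[(iv)] The predicate $\Win_F(t,v,u,m)$ is upward closed in $u$.
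\end{itemize}
\end{lemma}

\begin{proof}
In (i) there are no records, and the best slope is $M=m$. In (ii) time $t$ is a record, and
the bound $m_t$ supersedes $m$. In (iii) time $t$ is not a record, it has no effect on later
records, and its constraint follows from $M\ge m$.

For (iv), increase $u$ by $\Delta>0$ and keep the same plan. In each play the same slope $M$
still works. Each $m_s$ decreases by $\Delta/(T-s)$, an amount that grows with $s$. Therefore
no new record appears.
\end{proof}

\subsubsection{One record per vertex is sufficient}

The recursion in Lemma~\ref{lem:rec}(ii) can have depth of order $T$, which is exponential. We
show that the planner never needs a second record at the same vertex. The reason is that a plan
that wins after the second record can already be used after the first one. This is a
counterpart, for games, of the removal of bad cycles in~\cite{CD19}.

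\begin{lemma}\label{lem:shift}
Let $t\le s<T$ and $u/(t-T)\le u'/(s-T)$. If $\Win_F(s,v,u')$, then $\Win_F(t,v,u)$.
\end{lemma}

\begin{proof}
We show that every path from $v$ that is $F$-good when started at time $s$ with utility $u'$ is
also $F$-good when started at time $t$ with utility $u$. The same plan then wins in both cases.

Let $c_j$ be the total weight of the first $j$ edges of the path. Consider the following points
of the plane:
$$X_j=(j,c_j)\quad(j\ge0),\qquad P=(T-t,-u),\qquad P'=(T-s,-u').$$
The words ``above'' and ``below'' allow equality unless we say ``strictly''. When the path starts
at time $t$, the number $m_{t+j}$ is the slope of the line $X_jP$. So the first condition for an
$F$-good play says that some line through $P$ lies below all the $X_j$. Step $j$ is a record if and
only if $0<j<T-t$ and $X_j$ is strictly below the line $X_iP$ for all $i<j$. The same statements
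hold for $s$ and $P'$. By assumption, $P$ is below the line $X_0P'$, and is not to the left of $P'$.

For $j\ge1$, choose $i<\min(j,T-s)$ such that the line $X_iP'$ has maximal slope, and call this
line $L_j$. Its slope is at least that of $X_0P'$. Hence $L_j$ is above the line $X_0P'$ from $P'$
onwards, and so $L_j$ is above $P$.

For $j\ge T-s$, the line $L_j$ does not depend on $j$. It lies below all points of the path,
because the path is $F$-good for $P'$. Translating it down to pass through $P$ gives the first
condition for $P$.

Now let $0<j<T-t$, and suppose that step $j$ is not a record for $P'$. Then $X_j$ is above $L_j$.
This holds by the definition of records if $j<T-s$, and by the previous paragraph otherwise. The
point $X_i$ is on $L_j$ and $P$ is below $L_j$, so the line $X_iP$ is below $L_j$ to the right of
$X_i$. Hence $X_j$ is above the line $X_iP$, and step $j$ is not a record for $P$. Every record for
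$P$ is thus a record for $P'$, which gives the second condition.
\end{proof}

\begin{lemma}\label{lem:once}
For $t<T$, we have $\Win_F(t,v,u)$ if and only if $\Win_{F\cup\{v\}}(t,v,u)$.
\end{lemma}

\begin{proof}
The implication from right to left is trivial. Let $\sigma$ be a plan witnessing $\Win_F(t,v,u)$.
If no play of $\sigma$ has a record at $v$, we are done. Otherwise, among all plays of $\sigma$,
choose a record at $v$ with the largest time $s<T$. Let $u'$ be the utility at this record, so that
$u'/(s-T)>u/(t-T)$.

In a play that continues this history, the records after time $s$ are exactly the records of its
suffix started from $(s,v,u',u'/(s-T))$. None of them is at a vertex of $F$. None is at $v$, by the
choice of $s$. So the residual plan witnesses $\Win_{F\cup\{v\}}(s,v,u')$, and
Lemma~\ref{lem:shift} gives $\Win_{F\cup\{v\}}(t,v,u)$.
\end{proof}

\subsubsection{Algorithm and complexity analysis}

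The following procedure decides $\Win_F(t,v,u)$ for $t<T$ and $v\notin F$.

\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}
{\bf Algorithm 2:} $\Test(F,t,v,u)$
\begin{enumerate}
\item $F\gets F\cup\{v\}$ and $m\gets u/(t-T)$.
\item For $s=T,T-1,\dots,t+1$ and all $v'\in V$, find by binary search the least integer
$D_s(v')\in[-Ws,Ws]$ with $\Win_F(s,v',D_s(v'),m)$, or $+\infty$ if there is none. Answer each
query by Lemma~\ref{lem:rec}: in case (i) solve an energy game, in case (ii) reject if $v'\in F$
and call $\Test$ otherwise, and in case (iii) use $D_{s+1}$. Keep only the last two vectors.
\item Decide $\Win_F(t,v,u,m)$ from $D_{t+1}$ by case (iii).
\end{enumerate}
\end{minipage}}
\end{center}

Step 1 is justified by Lemma~\ref{lem:once}, and steps 2 and 3 by Lemma~\ref{lem:rec}. Each nested
call adds a vertex to $F$, so the recursion depth is at most $|V|$. A call stores $O(|V|)$ numbers
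of polynomial size, and energy games are solvable in polynomial space by (F3). The problem is
therefore in PSPACE.

For $T$ in unary, we keep $F=\emptyset$ throughout and replace the recursion by a table. By
Lemma~\ref{lem:shift} with $s=t$, the predicate $\Win_\emptyset(t,v,u)$ is upward closed in $u$.
For $t=T-1,\dots,1$ and each $v$, we find the least such $u\in[-Wt,Wt]$ by binary search, and store
it (or $+\infty$). Each query is answered by steps 2 and 3 with $m=u/(t-T)$. Case (ii) only refers to
later times, so it is a lookup in the table. The running time is polynomial in $T$ and the size of
the input, given an oracle for the energy problem. By (F3), this is a reduction to mean-payoff games.

\subsection{Theorem~\ref{thm:obl}: Lower Bounds}

\para{Mean-payoff games.}
Given an energy game with credit $c$, prepend a path of two edges with weights $0$ and $c$, and let
$T=2$ and $\theta=0$. Condition~(\ref{eq:line}) at $t=1$ says that $M\ge0$. So a play has value at
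least $0$ if and only if $u_t\ge0$ for all $t\ge2$, which is the energy condition. With (F3), this
completes part (b).

\para{PSPACE-hardness.}
Take an instance of (F4) with $H\ge1$, in which the opponent tries to reach the target. Split each
vertex $v$ into an opponent vertex $v^{\rm in}$, which receives the incoming edges, followed by a
vertex $v^{\rm out}$, which keeps the owner and the outgoing edges of $v$. All these edges have weight
$0$, and the play starts in $v_0^{\rm in}$. For each target vertex $v$, add an edge of weight $-1$
from $v^{\rm in}$ to a new vertex $\sink$, which has a self-loop of weight $1$. Let $T=2H+1$ and
$\theta=-T/(T+1)$.

A play that never enters $\sink$ has value $0$. If a play enters $\sink$ at time $s$, then $u_t=0$ for
$t<s$, and $u_t=t-s-1$ for $t\ge s$. There are three cases:
\begin{itemize}
\item if $s=T$, then the value is at most $u_T=-1<\theta$;
\item if $s<T$, then $u_t\ge t-s-1$ for all $t$, so the value is at least $T-s-1\ge0$;
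\item if $s>T$, then $u_t\ge-t/(T+1)$ for all $t$, so the value is at least $\theta$.
\end{itemize}
The planner can thus ensure $\theta$ if and only if she can avoid the target after exactly $H$ steps of
the original game. Games of finite duration are determined, so this is the complement of the problem
in (F4). This completes the proof of Theorem~\ref{thm:obl}.

\begin{remark}\label{rem:fixed}
In this reduction, $u_T<0$ if and only if $s=T$. So the fixed-horizon threshold problem for game graphs
is PSPACE-hard as well. It is in PSPACE by backward induction.
\end{remark}

\begin{example}
Stationary plans do not suffice against the oblivious adversary. Let the opponent choose a path of
length $1$ or $2$ to a planner vertex. From there the planner chooses a path of length $1$ or $2$ to the
target, which leads to an absorbing vertex outside the target. Apply the reduction with $H=3$. To ensure
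$\theta$, the planner must choose the same length as the opponent, and no pure stationary plan does so.
\end{example}

\section{Conclusion}

The optimality of stationary plans for expected finite horizon extends from graphs to all finite
stochastic games, provided that the adversary observes the run. Under the same assumption,
polynomial-time solvability extends to MDPs, and turn-based games are NP-complete. With an oblivious
adversary and pure plans, game graphs with an integer horizon in binary are PSPACE-complete. Our
algorithm for MDPs uses linear programming and binary search, and we have not optimized its running time.
The exact complexity of concurrent games against the adaptive adversary remains open.

\end{document}
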